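\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{enumerate}
\usepackage{url}

\newcommand{\sR}{\mathbb{R}}
\newcommand{\mW}{\bm{W}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}

\begin{document}
\title{A Label for Every Region: \\
A Short Proof of the Bound on Linear Regions of Pruned Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Label for Every Region}
\institute{}
\maketitle

\begin{abstract}
Pruning a rectifier network may lower the rank of its weight matrices,
and with it the number of linear regions that the network can define.
Cai et al.\ quantified this effect with an upper bound on the expected maximum
number of regions.
Their proof imports a count of the regions of a hyperplane arrangement,
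and then looks for the worst way to distribute active neurons among those regions.
We give a self-contained proof of the same theorem that needs neither step.
One pass over the neurons of a layer gives each of its regions a distinct label,
made of a few neurons that are inactive there.
The bound is then a sum over the possible labels.
\end{abstract}

\section{Introduction}

A binomial coefficient in an upper bound suggests that something is being chosen.
The bounds on the linear regions of neural networks have many such coefficients,
but their proofs do not tell us which neurons a given region chooses.
In this paper, we find that making the choice explicit shortens the argument.

The bounds in question were built in stages.
Mont\'ufar et al.~\cite{montufar2014} bound the number of regions by the number of
configurations of active neurons,
Raghu et al.~\cite{raghu2017} treat each layer as a hyperplane arrangement,
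and Mont\'ufar~\cite{montufar2017} accounts for the dimension lost in narrow layers.
Serra et al.~\cite{serra2018} also account for the dimension lost to inactive neurons,
and remark that the ranks of the weight matrices can be carried through their argument.
In turn, Cai et al.~\cite[Theorem~1]{cai2023} let those ranks be the outcome of random
pruning, and use the resulting bound to decide how much to prune from each layer.
That is the theorem we prove.

The proof in~\cite{cai2023} follows the one in~\cite{serra2018}.
It starts from the classical bound on the regions of a hyperplane
arrangement~\cite{schlafli1901,zaslavsky1975},
as adapted to the rank of a layer in~\cite[Lemmas~4 and~5]{serra2018}.
However, that bound says nothing about how many neurons are active in each region,
which is what limits the following layers.
Hence, a second argument groups the regions by their number of active neurons
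and replaces the group sizes with a worst case.
Hinz and van de Geer~\cite{hinz2018} formalize such replacements through a partial
order on histograms.
Xie et al.~\cite{xie2020} and Hinz~\cite{hinz2021} bound those histograms by a
recurrence on the width and the dimension,
which also gives them sharper bounds for dense networks.

All of these arguments compare totals, which leaves us with a question:
\textbf{can we match each region directly to the term of the bound that pays for it?}

Combinatorics has suitable tools.
Jewell and Orlik~\cite{jewell2002} match the regions of an arrangement with certain
subsets of its hyperplanes by deleting a hyperplane or restricting to it;
see also~\cite{delucchi2007,fu2024}.
The shifting method of Alon~\cite{alon1983} and Frankl~\cite{frankl1983}
shrinks the members of a set family to distinct subsets no larger than its
VC dimension, and Aharoni et al.~\cite{aharoni} give a more general injection of
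that kind.
Our only lemma could be deduced from these shrinking results,
and our proof of it is a deletion--restriction argument unrolled into a single pass.
We therefore do not claim the lemma as a new combinatorial fact.
Our point is that it takes only a few lines to prove from scratch,
and that it replaces both the arrangement bound and the worst-case argument.
We keep from~\cite{serra2018} the tracking of dimensions across layers,
and from~\cite{cai2023} the averaging over ranks.

Concretely, we do the following:
\begin{enumerate}[(i)]
\item We label each region of a layer by a small set of its inactive neurons,
with no recurrence to solve and no assumption of general position
(Section~\ref{sec:bound}).
\item We obtain the theorem of Cai et al.\ in full by summing over labels,
with the same argument for the last layer as for the others
(Section~\ref{sec:bound}).
\item We check that the proof also applies under other conventions for counting
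regions, and to weights that are fixed before pruning (Section~\ref{sec:other}).
\end{enumerate}

\section{Notation}\label{sec:notation}

Consider a rectifier network with input size $n_0$ and layers $l=1,\ldots,L$
of widths $n_l$.
Layer $l$ maps its input $\vh^{l-1}\in\sR^{n_{l-1}}$ to the \emph{preactivations}
$\vg^l=\mW^l\vh^{l-1}+\vb^l$, and then to the output $\vh^l$ with
$h^l_i=\max\{0,g^l_i\}$.
Its set of \emph{inactive} neurons is $I^l=\{i : g^l_i<0\}$.

A \emph{flat} is a nonempty affine subspace.
Suppose that layer $l$ takes its input from a flat $A\subseteq\sR^{n_{l-1}}$.
If no preactivation in layers $l$ to $L$ is zero at a point of $A$,
we call $(I^l,\ldots,I^L)$ the \emph{pattern} of that point.
The points sharing a pattern form a \emph{linear region} of layers $l$ to $L$ on $A$,
so counting regions is the same as counting patterns.
As in~\cite{cai2023}, these regions are full-dimensional in $A$
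and their boundaries are left out.

Pruning keeps each entry of $\mW^l$ with probability $p_l$ and forces it to zero
otherwise, independently across entries and layers.
We call the set of kept positions the \emph{mask} of layer $l$.
Given the masks, let $N_l(d)$ be the maximum number of linear regions of layers
$l$ to $L$, taken over all flats of dimension at most $d$, all biases,
and all weights that vanish outside the masks.
The expected maximum number of linear regions is
\[
R(l,d)=\mathbb{E}[N_l(d)].
\]
When no layers are left there is only the empty pattern,
so we set $N_{L+1}(d)=R(L+1,d)=1$.

Finally, let $K_l$ be the largest rank of a matrix that vanishes outside the mask of
layer $l$, and let $P_l(k)=\Pr[K_l=k]$.
If the kept entries are independent standard normal variables,
as they are when ranks are sampled in~\cite{cai2023},
then the rank equals $K_l$ almost surely,
because a minor that is not identically zero vanishes with probability zero.
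Thus $P_l(k)$ is the probability written there as
$P(k \mid R=n_l, C=n_{l-1}, S=p_l)$.

\section{Labeling the Linear Regions of Pruned Networks}\label{sec:bound}

The proof has three ingredients, all of which concern a single layer.

\medskip
\noindent\textbf{(i) The Flat of Preactivations:}
If the input of layer $l$ ranges over a flat $A$,
then $\vg^l$ ranges over the flat $V=\mW^lA+\vb^l\subseteq\sR^{n_l}$.
This flat is an affine image of $A$ and lies in a translate of the column space of
$\mW^l$, so
\begin{equation}\label{eq:before}
\dim V\le\min\{\dim A,\ \operatorname{rank}\mW^l\}.
\end{equation}

\noindent\textbf{(ii) The Cost of Inactive Neurons:}
Let $\pi_I$ be the linear map that sets the coordinates in $I$ to zero.
If $I^l=I$, then the output $\vh^l=\pi_I(\vg^l)$ lies in the flat $\pi_I(V)$.
Since $\pi_I$ has rank $n_l-|I|$, we have
\begin{equation}\label{eq:after}
\dim\pi_I(V)\le\min\{n_l-|I|,\ \dim V\}.
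\end{equation}

\noindent\textbf{(iii) The Label:}
We say that $I\subseteq\{1,\ldots,n\}$ \emph{occurs} in a flat $V\subseteq\sR^n$
if some point of $V$ is negative in the coordinates in $I$ and positive in all others.
Such a set may be large, but a small part of it is enough to identify it.

\begin{lemma}\label{lem:label}
The sets $I$ that occur in a flat $V\subseteq\sR^n$ can be given pairwise distinct
labels $J(I)\subseteq I$ with $|J(I)|\le\dim V$.
\end{lemma}

\begin{proof}
For each $I$ we take a walk.
Start with an empty label, the flat $F=V$, and a point $\vu\in V$ at which $I$ occurs.
For $i=n,n-1,\ldots,1$, do the following.
\begin{quote}
\emph{Step $i$.}
If $u_i$ is negative, look for a point $\vv\in F$ that has $v_i>0$ and the same signs
as $\vu$ in coordinates $1,\ldots,i-1$.
If there is one, slide $\vu$ along the segment toward $\vv$ until $u_i=0$,
replace $F$ with $\{\vw\in F : w_i=0\}$, and add $i$ to the label.
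\end{quote}
The point $\vu$ always stays in $F$.
Step $i$ preserves the signs of $u_1,\ldots,u_{i-1}$,
since both ends of the segment have those signs.
Hence, \emph{when step $i$ begins, $u_1,\ldots,u_i$ still have their original signs}.
In particular, the final label $J(I)$ is contained in $I$.
Each addition to the label lowers the dimension of $F$,
because the new flat contains the new $\vu$ but not $\vv$.
Therefore $|J(I)|\le\dim V$.

Now suppose that $I\ne I'$ receive the same label.
Their walks then have the same flat $F$ at every step.
Let $i$ be the smallest index on which the two sets differ, say $i\in I\setminus I'$.
When step $i$ begins, the current point of the walk for $I'$ qualifies as $\vv$
in the walk for $I$.
Thus $i\in J(I)=J(I')\subseteq I'$, a contradiction.
\hfill$\blacksquare$
\end{proof}

For example, every subset of $\{1,2,3\}$ except $\{1,2\}$ occurs in the plane
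$V=\{(s,t,s+t-1) : s,t\in\sR\}$.
Six of these seven sets are their own labels.
The walk for $\{1,2,3\}$ does nothing at step 3,
since $s+t-1$ cannot be positive while $s$ and $t$ are negative,
and it ends with the one label still available, $\{1,2\}$.

With the labels in hand, it only remains to add up.

\begin{theorem}[Cai et al.~\cite{cai2023}]\label{thm:main}
For every integer $d\ge0$,
\[
R(L,d)\le\sum_{k=0}^{n_L}P_L(k)\sum_{j=0}^{\min\{k,d\}}\binom{n_L}{j},
\]
and for $1\le l\le L-1$,
\[
R(l,d)\le\sum_{k=0}^{n_l}P_l(k)\sum_{j=0}^{\min\{k,d\}}\binom{n_l}{j}\,
R(l+1,\min\{n_l-j,d,k\}).
\]
\end{theorem}

\begin{proof}
Let $1\le l\le L$.
Fix the masks, any biases, any weights that vanish outside the masks,
and a flat $A\subseteq\sR^{n_{l-1}}$ of dimension at most $d$.
By~\eqref{eq:before}, the flat $V=\mW^lA+\vb^l$ has dimension at most $\min\{K_l,d\}$.
Label the sets that occur in $V$ as in Lemma~\ref{lem:label}.

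Every pattern on $A$ consists of a set $I$ that occurs in $V$,
followed by a pattern of layers $l+1$ to $L$ on the flat $\pi_I(V)$.
By~\eqref{eq:after} and $J(I)\subseteq I$,
the number of patterns that begin with $I$ is therefore at most
\[
N_{l+1}(\min\{n_l-|J(I)|,d,K_l\}).
\]
The labels are distinct subsets of $\{1,\ldots,n_l\}$,
so at most $\binom{n_l}{j}$ of them have size $j$,
and none has size above $\min\{K_l,d\}$.
Summing over $I$ and maximizing over the weights, the biases, and $A$ gives
\begin{equation}\label{eq:masks}
N_l(d)\le\sum_{j=0}^{\min\{K_l,d\}}\binom{n_l}{j}\,N_{l+1}(\min\{n_l-j,d,K_l\}).
\end{equation}

The rank $K_l$ depends only on the mask of layer $l$,
and the function $N_{l+1}$ depends only on the later masks,
so they are independent.
Taking expectations in~\eqref{eq:masks} by conditioning on $K_l=k$
yields the second inequality for every $l\le L$.
For $l=L$ this is the first inequality, since $R(L+1,\cdot)=1$.
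\hfill$\blacksquare$
\end{proof}

With $L=1$, $p_1=1$, and $d=n_0$, the theorem is the classical bound for hyperplane
arrangements.
Any self-contained proof must therefore establish that bound along the way.
Here the walk that establishes it also gives the inclusion $J(I)\subseteq I$,
and that inclusion is what carries the argument to deep networks.

\section{Counting Linear Regions under Other Conventions}\label{sec:other}

The literature varies on what is counted and on what is maximized.
We note below how the proof applies in three other settings.

\medskip
\noindent\textbf{(i) Points on the Boundary:}
In~\cite{serra2018}, a neuron with zero preactivation is inactive,
so that every input has a pattern and lower-dimensional regions are counted too.
Lemma~\ref{lem:label} and Theorem~\ref{thm:main} hold for that count as well.
It suffices to read ``negative'' as ``nonpositive'' throughout,
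with positive and nonpositive as the two signs.
A segment still preserves any sign shared by its ends,
and the only change is that a slide may have length zero.

\medskip
\noindent\textbf{(ii) Weights Fixed in Advance:}
If a given network is pruned at random, we may define $N_l(d)$ by maximizing over
flats only, and let $K_l$ be the actual rank of the pruned matrix $\mW^l$.
The proof never alters a parameter,
and all it uses about $K_l$ is that it bounds the rank of $\mW^l$
and is independent of $N_{l+1}$.
Hence, the theorem holds with $P_l$ as the distribution of that rank.

\medskip
\noindent\textbf{(iii) Restricted Inputs:}
All coefficients in Theorem~\ref{thm:main} are nonnegative,
so we may substitute its inequalities into one another from layer $L$ back to layer 1
to obtain a numerical bound on $R(1,d)$.
Restricting the inputs can only remove patterns.
That number therefore applies to any input domain contained in a flat of dimension
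$d$, including the bounded domains and the subspaces through samples
used in~\cite{cai2023}.

\section{Conclusion}

We proved the bound of Cai et al.\ by labeling the regions of each layer
and summing over the labels.
This gives each part of the formula a direct meaning.
The coefficient $\binom{n_l}{j}$ counts the possible labels of size $j$.
The limit $j\le\min\{k,d\}$ holds because each neuron in a label uses up one dimension
of the flat of preactivations.
The term $n_l-j$ appears because those same neurons are inactive,
and so pass nothing to the next layer.
The bound itself is unchanged, and we have not examined whether the sharper bounds
in~\cite{xie2020,hinz2021} have equally simple labels.

\end{document}
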